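\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\calQ{\mathcal{Q}}
\def\calM{\mathcal{M}}
\def\calF{\mathcal{F}}
\def\bX{\mathbf{X}}
\def\F{{\rm F}}
\def\op{{\rm op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Adv}{Adv}

\begin{document}
\title{The Computational Cost of Unknown Noise Correlation in Low-Rank Tensor Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of an order-$N$ tensor with side $d$ and Tucker ranks at most $r$ when the covariance of the Gaussian errors is known only up to relative error $\varepsilon\le1$ in operator norm. The order of the minimax risk does not depend on $\varepsilon$. We show that the picture for efficient algorithms is different. For direct observations, a filtered projected gradient method has risk
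\[
r^N+\min_{2\le k\le N-1}\big\{\varepsilon\,r^kd^{N-k}+r^{k/2}d^{N/2}\big\}
\]
times the noise variance, up to a logarithm, with no assumption on signal strength. We prove a matching low-degree lower bound. Under the low-degree conjecture for this model, the formula is the optimal polynomial-time rate up to logarithms, for every order $N\ge3$, every rank and every $\varepsilon\ge d^{1-N/2}$. Thus a vanishing uncertainty about the noise can cost a polynomial factor, even where white noise leaves no gap between statistics and computation. For third order regression with a Gaussian design and $n\gtrsim rd^2$ samples we obtain the rate $(r^3+rd^{3/2}+\varepsilon r^2d)/n$, and show in the same sense that the last term is unavoidable.
\end{abstract}

\section{Introduction}

Low Tucker rank is a standard way to make tensor-valued parameters estimable from limited data. The resulting least-squares problem is non-convex, and much work has asked how much of its accuracy survives in polynomial time. Chen, Raskutti and Yuan (2016) proposed projected gradient descent (PGD) for this purpose, and sought to bound its error by the localized Gaussian width of the constraint set. For $d\times d\times d$ tensors of Tucker rank $r$ and $n\gtrsim rd^2$ samples, they stated a squared error of order $\sigma^2rd^2/n$.

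A bound in terms of Gaussian width has an attractive feature: it needs only an upper bound on the covariance of the noise. Exact least squares has such a guarantee. For tensors of order $N$ it attains the minimax rate $\sigma^2(r^N+rd)/n$ whether or not the errors are correlated, and without knowing the correlation.

The sharpest results for efficient algorithms do not have this feature. They identify $d^{N/2}$ as the computational barrier at bounded rank, and they assume independent errors. See, e.g., Richard and Montanari (2014), Zhang and Xia (2018), Han, Willett and Zhang (2022), and Luo and Zhang (2024). These algorithms start from the Gram matrix of a matricization. They work because the noise contributes to it a multiple of the identity, or a diagonal matrix that can be removed (Zhang, Cai and Wu, 2022). Convex relaxations tolerate unknown correlation, but have larger complexity: $rd^{N-1}$ for the sum of nuclear norms (Raskutti, Yuan and Chen, 2019) and $r^{\lfloor N/2\rfloor}d^{\lceil N/2\rceil}$ for the square norm (Mu et al., 2014). Sum-of-squares relaxations reach $d^{N/2}$ at bounded rank (Hopkins, Shi and Steurer, 2015; Barak and Moitra, 2016). This leaves two questions. What replaces the Gaussian width in polynomial time, for general ranks? And is the replacement also insensitive to correlation?

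We answer both. Suppose that the error covariance is within $\varepsilon\sigma^2$ of $\sigma^2I$ in operator norm, and put
\begin{equation}\label{eq:M}
a_k=r^kd^{N-k},\qquad b_k=r^{k/2}d^{N/2},\qquad
M(\varepsilon)=r^N+\min_{2\le k\le N-1}\{\varepsilon a_k+b_k\}.
\end{equation}
Our first contribution is a variant of PGD whose risk for direct observations is $\sigma^2M(\varepsilon)/n$, up to one logarithm. It filters each gradient through a semidefinite program that treats $k$ modes jointly. The less is known about the noise, the more modes are coupled. Our second contribution is a matching lower bound. The low-degree inequality behind it is unconditional. Its extension to all polynomial-time estimators rests on a conjecture, which we state explicitly.

For $N=3$ we have $M(\varepsilon)=r^3+rd^{3/2}+\varepsilon r^2d$. Take $r=d^{3/4}$ and ignore logarithms. With known covariance, the minimax rate $d^{9/4}$ is attained in polynomial time. With covariance known to within one percent, the minimax rate is unchanged but the polynomial-time rate is $d^{5/2}$. For large $N$ the loss can approach the sixth root of the number of entries. We also establish the third order phenomenon for high-dimensional Gaussian designs, under the sample size condition of Chen, Raskutti and Yuan (2016).

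Unknown covariance is known to create computational barriers in clustering (Davis, D\'iaz and Wang, 2021) and in sparse regression (Buhai, Ding and Tiegel, 2024; Kelner et al., 2024). Those constructions use ill-conditioned matrices, whereas ours may have condition number $1+o(1)$. The closest precedent we know is d'Orsi et al.\ (2020), who show that adversarial perturbations change the computational threshold of sparse PCA. Here there is no such perturbation, and the noise is centered Gaussian. Our lower bound uses the idea of computationally quiet planting from Bandeira, Kunisky and Wein (2020). The algorithm draws on the realignment criterion for entanglement (Chen and Wu, 2003), the Cauchy--Schwarz step of the sum-of-squares papers above, the Fantope relaxation (Vu et al., 2013), and the pairing of two approximate projections in Hegde, Indyk and Schmidt (2015).

Section~\ref{sec:method} describes the model and the algorithm. Section~\ref{sec:main} states the general upper and lower bounds, and Section~\ref{sec:specific} combines them for three specific models. All proofs are in Section~\ref{sec:proofs}.

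\section{Methodology}\label{sec:method}

We observe
\[
Y^{(i)}=\langle X^{(i)},T\rangle+\zeta^{(i)},\qquad i=1,\dots,n,
\]
where $T\in(\RR^d)^{\otimes N}$ and $N,d\ge3$. We identify tensors with vectors of length $p=d^N$ and write $y=\bX T+\zeta$. Given $\bX$,
\begin{equation}\label{eq:noise}
\zeta\sim\mathcal N(0,\Omega),\qquad \|\Omega-\sigma^2I\|_\op\le\varepsilon\sigma^2,\qquad 0\le\varepsilon\le1.
\end{equation}
The matrix $\Omega$ is unknown. As in a fixed-design minimax problem, it may depend on $\bX$, and our lower bounds use this freedom. We treat two designs:
\begin{itemize}
\item[(O)] $\bX$ is deterministic and $\bX^\top\bX=nI$;
\item[(G)] $\bX$ has independent $\mathcal N(0,1)$ entries, and $n$ may be much smaller than $p$.
\end{itemize}
Design (O) is the direct observation, or tensor SVD, model: $\bX^\top y/n$ equals $T$ plus noise with variance about $\tau^2=\sigma^2/n$ per entry. If this noise has covariance within $\varepsilon\tau^2$ of any known $\Sigma_0\preceq\tau^2I$, adding an independent $\mathcal N(0,\tau^2I-\Sigma_0)$ tensor reduces to \eqref{eq:noise}. So $\varepsilon$ measures our ignorance of the correlation, and not its strength.

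Throughout, $\ell=\log d$, and $c,C,c_1,\dots$ are positive constants depending only on $N$.

\subsection{Background on tensor algebra}

Let $\calM_i^k(Z)$ be the $d^k\times d^{N-k}$ matricization of $Z$ whose rows are indexed by modes $i,\dots,i+k-1$, counted modulo $N$. For $1\le r\le d$ let
\[
\Theta(r)=\{Z:\ {\rm rank}\,\calM_i^1(Z)\le r\ \text{ for all } i\}.
\]
We assume that $T\in\Theta(r)$. Differences of such tensors lie in $\Theta(\rho)$, where $\rho=\min(2r,d)$.

As in Chen, Raskutti and Yuan (2016), $\widehat P_r$ denotes the approximate projection that takes a best rank-$r$ approximation of the mode-$i$ matricization for $i=1,\dots,N$ in turn. It maps into $\Theta(r)$ and satisfies
\begin{equation}\label{eq:quasi}
\|\widehat P_r(Z)-Z\|_\F\le\sqrt N\min_{B\in\Theta(r)}\|B-Z\|_\F
\end{equation}
(Vannieuwenhoven, Vandebril and Meerbergen, 2012).

\subsection{A relaxation of products of projections}

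Fix $2\le k\le N-1$. Let $q=d^{\lfloor k/2\rfloor}$ and $h=d^k/q^2\in\{1,d\}$. Group consecutive modes so that $(\RR^d)^{\otimes k}=\RR^h\otimes\RR^q\otimes\RR^q$. We use two rearrangements. For a matrix $Q$ on this space, and a matrix $W$ on $\RR^{q^2}\otimes\RR^{q^2}$, put
\[
Q^\flat_{((x,x'),(z,z')),\,(u,u')}=Q_{(u,x,z),\,(u',x',z')},\qquad
W^\sharp_{(a,a'),\,(b,b')}=W_{(a,b),\,(a',b')}.
\]

\paragraph{Definition 1.} Let $\calQ$ be the set of pairs $(Q,A)$ of symmetric matrices, of sizes $d^k$ and $d$, such that
\[
0\preceq Q\preceq A\otimes I\preceq I,\qquad \tr Q=\rho^k,\qquad \tr A=\rho,
\]
and such that there are $W,V$ with
\begin{equation}\label{eq:sdp}
\begin{pmatrix}W&Q^\flat\\ (Q^\flat)^\top&V\end{pmatrix}\succeq0,\qquad
\tr W\le1,\qquad \|W^\sharp\|_*\le1,\qquad \tr V\le\rho^k .
\end{equation}
Here $\|\cdot\|_*$ is the nuclear norm. We write $Q\in\calQ$ when $A$ plays no role.
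\medskip

For orthogonal projections $\Pi_1,\dots,\Pi_k$ of rank $\rho$, the pair $(\Pi_1\otimes\dots\otimes\Pi_k,\Pi_1)$ belongs to $\calQ$. Indeed, in this case $Q^\flat=wv^\top$, where $w$ is a tensor product of two unit vectors and $\|v\|^2=\rho^k$. We may take $W=ww^\top$ and $V=vv^\top$.

\subsection{Filtered PGD iteration}

Let $Q^{(i)}$ be the operator on tensors that applies $Q$ to modes $i,\dots,i+k-1$. Given a tensor $Z$, choose for each mode $i$
\[
(Q_i,A_i)\in\arg\max_{(Q,A)\in\calQ}\langle Z,Q^{(i)}Z\rangle .
\]
Let $P_i$ project onto the eigenvectors of $A_i$ with eigenvalue at least $1/2$. The \emph{filter} is
\[
\calF_k(Z)=(P_1\otimes\dots\otimes P_N)Z .
\]

\begin{algorithm}[H]
\caption{Filtered projected gradient descent}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} loss $f$, rank $r$, level $k$, number of iterations $K$
\State $\widehat T_0=0$
\For{$t=0,\dots,K-1$}
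\State $\widehat T_{t+1}=\widehat P_r\big(\widehat T_t+\calF_k(-\nabla f(\widehat T_t))\big)$
\EndFor
\State \textbf{Output:} $\widehat T_K$
\end{algorithmic}
\end{algorithm}

For regression we use $f(B)=\|y-\bX B\|^2/(2n)$. Each iteration solves $N$ semidefinite programs of size polynomial in $p$. The algorithm needs neither $\sigma$ nor $\Omega$.

\section{Main Results}\label{sec:main}

\subsection{A guarantee for general losses}

\paragraph{Definition 2.} For a tensor $E$, with suprema over all modes $i$ and all $Q,Q'\in\calQ$, let
\begin{gather*}
\|E\|_\calQ^2=\sup\,\langle E,Q^{(i)}E\rangle,\qquad
\alpha(E)=\sup\,\langle E,(Q-Q')^{(i)}E\rangle,\\
\beta(E)=\sup\big\{\langle Q^{(i)}B,E\rangle:\ B\in\Theta(\rho),\ \|B\|_\F\le1\big\}.
\end{gather*}

Both $\|\cdot\|_\calQ$ and $\beta$ are norms, and $\max\{\alpha(E),\beta(E)^2\}\le\|E\|_\calQ^2$. The quantity $\alpha$ measures only how unevenly the energy of $E$ is spread. It can be far smaller than $\|E\|_\calQ^2$, and it is through $\alpha$ that $\varepsilon$ enters the rate.

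\begin{theorem}\label{thm:det}
There is $\lambda_0>0$, depending only on $N$, with the following property. Let $T\in\Theta(r)$, and suppose that for some $\lambda\le\lambda_0$,
\begin{equation}\label{eq:rip}
\|\nabla f(B)-\nabla f(T)-(B-T)\|_\calQ\le\lambda\|B-T\|_\F\qquad\text{for all }B\in\Theta(r).
\end{equation}
Then, with $E=-\nabla f(T)$,
\[
\|\widehat T_K-T\|_\F^2\le4^{-K}\|T\|_\F^2+C\big\{\alpha(E)+\beta(E)^2+\lambda^2\|E\|_\calQ^2\big\}.
\]
\end{theorem}

\subsection{Gaussian errors with unknown covariance}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:noise}. Let $T\in\Theta(r)$, $2\le k\le N-1$ and $K\ge\log_2(1+\sqrt n\|T\|_\F/\sigma)$.
\begin{enumerate}
\item[(a)] Under design (O),
\[
\EE\|\widehat T_K-T\|_\F^2\le\frac{C\sigma^2}{n}\big(r^N+\varepsilon a_k+b_k\ell\big).
\]
\item[(b)] Under design (G) with $n\ge C(a_k+b_k\ell)$, there is an event $\mathcal E$, depending only on $\bX$ and having probability at least $1-2\exp(-a_k-b_k)$, such that
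\[
\EE\big[\|\widehat T_K-T\|_\F^2\,\mathbf 1_{\mathcal E}\big]\le\frac{C\sigma^2}{n}\Big(r^N+\varepsilon a_k+b_k\ell+\frac{a_k^2}{n}\Big).
\]
\end{enumerate}
\end{theorem}

No condition is placed on the singular values of $T$.

\subsection{Computational lower bound}\label{sec:lower}

We construct a prior under which the noise covariance cancels the signal's contribution to all second moments that involve at most $j$ modes. Take $\sigma=1$, $1\le j\le N-1$ and $\mu>0$. Draw independent, uniformly distributed rank-$r$ projections $\Pi_1,\dots,\Pi_N$, independently of $\bX$, and put $\delta=r/d$. For $S\subseteq\{1,\dots,N\}$, let $\widetilde\Pi_S$ act as $\Pi_i-\delta I$ on each mode $i\in S$ and as the identity on the others. Expanding the product gives
\[
\frac{\mu}{r^N}\,\Pi_1\otimes\dots\otimes\Pi_N=L+\Gamma,
\]
where
\[
L=\frac{\mu}{r^N}\sum_{|S|\le j}\delta^{N-|S|}\widetilde\Pi_S,\qquad
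\Gamma=\frac{\mu}{r^N}\sum_{|S|>j}\delta^{N-|S|}\widetilde\Pi_S .
\]
Define two laws for $(\bX,y)$ by
\begin{align*}
\PP_0:&\quad T=0,&&\Omega=I;\\
\PP_1:&\quad T\sim\mathcal N\big(0,(L+\Gamma)/n\big),&&\Omega=I-\bX L\bX^\top/n .
\end{align*}
On the exceptional event $\mathcal B=\{\|\bX L\bX^\top/n\|_\op>\varepsilon\}$, the law $\PP_1$ uses $T=0$ and $\Omega=I$ instead. The Gaussian tensor $T$ lies in $\Theta(r)$ and has expected squared norm $\mu/n$.

Following Hopkins (2018) and Kunisky, Wein and Bandeira (2019), let
\[
\Adv_D=\sup_\phi\frac{|\EE_1\phi-\EE_0\phi|}{\sqrt{\Var_0\phi}} .
\]
The supremum is over nonconstant $\phi\in L^2(\PP_0)$ that are polynomials of degree at most $D$ in $y$. Their coefficients may be arbitrary functions of $\bX$.

\begin{theorem}\label{thm:ld}
Let $\mu\le c_1\varepsilon a_j$, where $c_1\le1$ is a small constant. Under (O) put $\vartheta=\mu^2/b_{j+1}^2$. Under (G) assume $n\ge a_j$ and put $\vartheta=\mu^2/b_{j+1}^2+\mu^2/(nr^N)$. Then $\PP(\mathcal B)\le2^Ne^{-n/2}$, and
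\[
\Adv_D^2\le CD^{N+2}\vartheta
\]
whenever the right-hand side is at most $1$.
\end{theorem}

In particular, polynomially small $\vartheta$ rules out tests of degree $d^{c}$ for some $c>0$. Universal forms of the low-degree conjecture have counterexamples (Holmgren and Wein, 2021; Buhai et al., 2025), so we assume it only for the Gaussian problem above.

\begin{conjecture}\label{conj}
Fix $N$, and let $d\to\infty$ with $n$ at most polynomial in $d$. If the problem $\PP_0$ versus $\PP_1$ has $\Adv_D\to0$ for $D=\lceil\ell^2\rceil$, then every randomized polynomial-time test $\psi$ satisfies $\PP_1(\psi=1)-\PP_0(\psi=1)\to0$.
\end{conjecture}

In all statements that use the conjecture, $r$, $\varepsilon$ and $n$ may vary with $d$, $n$ is at most polynomial in $d$, and the conclusion holds for all large $d$. The estimator may know $r,\varepsilon,\sigma$, and its output need not have low rank.

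\begin{corollary}\label{cor:lower}
Assume Conjecture~\ref{conj}, and let $1\le j\le N-1$. Put $\mu_j=\min\{\varepsilon a_j,b_{j+1}\}$ under (O). Under (G) assume $n\ge a_j$ and put $\mu_j=\min\{\varepsilon a_j,b_{j+1},\sqrt{nr^N}\}$. Then every polynomial-time estimator satisfies
\[
\sup_{T,\Omega}\ \PP\Big(\|\widehat T-T\|_\F^2\ge\frac{c\,\sigma^2\mu_j}{n\,\ell^{N+3}}\Big)\ge\frac1{32},
\]
where the supremum is over $T\in\Theta(r)$ and $\Omega$ satisfying \eqref{eq:noise}.
\end{corollary}

\subsection{Comparison to unfiltered PGD}

Under (O), unfiltered PGD with step size one and projection $\widehat P_{r'}$ returns $\widehat P_{r'}(\bX^\top y/n)$ at every iteration. It inspects one mode at a time, and it pays $\varepsilon a_1$.

\begin{proposition}\label{prop:pgd}
Let $N=3$, $r+r'\le d$ and $Cd^{-1/2}\le\varepsilon\le1$. Under (O) there are $T\in\Theta(r)$ and $\Omega$ satisfying \eqref{eq:noise} such that, with probability at least $1-Ce^{-d}$,
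\[
\|\widehat P_{r'}(\bX^\top y/n)-T\|_\F^2\ge\frac{\sigma^2\varepsilon rd^2}{5n}.
\]
\end{proposition}

For bounded $r$ and $r'$, the squared localized Gaussian width is only of order $d$. So the general bound in Theorem 3.1 of Chen, Raskutti and Yuan (2016) cannot hold as stated for this projection. Their explicit rate $rd^2/n$ is consistent with the example. We use neither result.

\section{Specific models}\label{sec:specific}

\subsection{Direct observations of any order}

\begin{theorem}\label{thm:direct}
Consider design (O), with $N\ge3$ and $1\le r\le d$.
\begin{enumerate}
\item[(a)] For $0\le\varepsilon\le1$, Algorithm~\ref{alg}, with $k$ attaining the minimum in \eqref{eq:M} and $K$ as in Theorem~\ref{thm:upper}, has risk at most $C\sigma^2M(\varepsilon)\ell/n$.
\item[(b)] Assume Conjecture~\ref{conj} and $d^{1-N/2}\le\varepsilon\le1$. For every polynomial-time estimator there are admissible $T$ and $\Omega$ at which its squared error is at least $c\sigma^2M(\varepsilon)/(n\ell^{N+3})$ with probability at least $1/40$.
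\end{enumerate}
\end{theorem}

Since $M(d^{1-N/2})\le2M(0)$, part (b) covers the whole range in which the rate changes. The two ends of this range compare as follows, in units of $\sigma^2/n$ and up to constants.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
&minimax&$M(0)$&$M(1)$\\ \hline
$N=3$&$r^3+rd$&$r^3+rd^{3/2}$&$r^2d+rd^{3/2}$\\
$N=4$&$r^4+rd$&$r^4+rd^2$&$r^3d+r^{3/2}d^2$\\
$r=\sqrt d$, $3\mid N$&$d^{N/2}$&$d^{(N+1)/2}$&$d^{2N/3}$\\ \hline
\end{tabular}
\end{center}
Write $r=d^\gamma$. For $N=3$, unknown correlation costs a polynomial factor exactly when $1/2<\gamma<1$. For $N=4$ it does so for every $0<\gamma<1$.

\subsection{Third order tensor regression}

\begin{theorem}\label{thm:reg}
Consider design (G), with $N=3$ and $n\ge Crd^2$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg}, with $k=2$ and with $K$ and $\mathcal E$ as in Theorem~\ref{thm:upper}, satisfies
\[
\EE\big[\|\widehat T_K-T\|_\F^2\,\mathbf 1_{\mathcal E}\big]\le\frac{C\sigma^2}{n}\big(r^3+rd^{3/2}\ell+\varepsilon r^2d\big).
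\]
\item[(b)] Under Conjecture~\ref{conj}, the conclusion of Theorem~\ref{thm:direct}(b) holds with $r^3+\varepsilon r^2d$ in place of $M(\varepsilon)$. If $r\ge\sqrt d$ and $\varepsilon\ge d^{-1/2}$, it holds with $M(\varepsilon)$ itself.
\end{enumerate}
\end{theorem}

For $r<\sqrt d$ the term $\varepsilon r^2d$ is never dominant, and we do not claim a matching lower bound for this design.

\subsection{Uncorrelated sub-Gaussian errors}

Knowing the covariance exactly is of no help if the errors need not be Gaussian or independent. For sub-Gaussian errors, the usual setting of Gaussian width bounds, the polynomial-time substitute for the squared width is $M(1)$.

\begin{theorem}\label{thm:subg}
Under (O), replace \eqref{eq:noise} by the assumption that $\zeta$ is centered, has covariance $\sigma^2I$, and satisfies $\EE e^{\langle u,\zeta\rangle}\le e^{\sigma^2\|u\|^2}$ for all $u$. Then both parts of Theorem~\ref{thm:direct} hold over this class of laws with $M(1)$ in place of $M(\varepsilon)$, and with $1/80$ in place of $1/40$.
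\end{theorem}

\section{Proofs}\label{sec:proofs}

By scaling we take $\sigma=1$.

\subsection{Proofs of the upper bounds}

\subsubsection{Proof of Theorem~\ref{thm:det}}

We first show that for $\Delta\in\Theta(\rho)$ and any tensor $F$,
\begin{equation}\label{eq:filter}
\|\calF_k(\Delta+F)-\Delta\|_\F^2\le C\big\{\beta(F)\|\Delta\|_\F+\alpha(F)+\beta(F)^2\big\}.
\end{equation}
Fix a mode $i$ and drop the superscript $(i)$. There is a product $Q_*\in\calQ$ of rank-$\rho$ projections with $Q_*\Delta=\Delta$. Comparing the objective at $Q_i$ and at $Q_*$ gives
\begin{equation}\label{eq:basic}
\langle\Delta,(I-Q_i)\Delta\rangle\le2\langle(Q_i-Q_*)\Delta,F\rangle+\langle F,(Q_i-Q_*)F\rangle\le4\beta(F)\|\Delta\|_\F+\alpha(F).
\end{equation}
By Definition 1, $(I-P_i)\otimes I\preceq2(I-A_i)\otimes I\preceq2(I-Q_i)$. Put $P=P_1\otimes\dots\otimes P_N$. Projections on different modes commute, so $I-P$ is at most the sum of the $N$ operators $I-P_i$. Hence
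\[
\|\Delta-P\Delta\|_\F^2\le2N\{4\beta(F)\|\Delta\|_\F+\alpha(F)\}.
\]
Since $\tr A_i=\rho$, each $P_i$ is a sum of two mutually orthogonal projections of rank at most $\rho$. This splits $PF$ into $2^N$ orthogonal pieces. Each piece is an orthogonal projection of $F$ that lies in $\Theta(\rho)$, so its norm is at most $\beta(F)$. Thus $\|PF\|_\F^2\le2^N\beta(F)^2$, and \eqref{eq:filter} follows.

Now let $\Delta=T-\widehat T_t$ and $x_t=\|\Delta\|_\F$. By \eqref{eq:rip}, $-\nabla f(\widehat T_t)=\Delta+F$ with $\|F-E\|_\calQ\le\lambda x_t$. The triangle and Cauchy--Schwarz inequalities give
\[
\beta(F)\le\beta(E)+\lambda x_t,\qquad
\alpha(F)\le\alpha(E)+4\lambda x_t\|E\|_\calQ+\lambda^2x_t^2 .
\]
By \eqref{eq:quasi}, $x_{t+1}\le(1+\sqrt N)\|\calF_k(\Delta+F)-\Delta\|_\F$. For $\lambda\le1$ we obtain
\[
x_{t+1}^2\le C\lambda x_t^2+C\{\beta(E)+\lambda\|E\|_\calQ\}x_t+C\{\alpha(E)+\beta(E)^2\}.
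\]
If $C\lambda_0\le1/8$, the right-hand side is at most $x_t^2/4+C'\{\alpha(E)+\beta(E)^2+\lambda^2\|E\|_\calQ^2\}$. Iterating proves the theorem. \qed

\medskip
The semidefinite programs need not be solved exactly. Every entry of $F$ is at most $\beta(F)$ in absolute value. So an error of $\eta\|\Delta+F\|_\F^2$ in the objective adds at most $2\eta\{\|\Delta\|_\F^2+p\beta(F)^2\}$ to \eqref{eq:basic}, which is harmless for $\eta=c/p$. For $\rho<d$ the constraints are strictly feasible at $Q=(\rho/d)^kI$, $A=(\rho/d)I$, so the ellipsoid method finds such a feasible point in polynomial time. For $\rho=d$ the filter is the identity.

\subsubsection{Gaussian estimates}

We use three standard facts. Let $x$ be a centered Gaussian vector, $x'$ an independent copy and $s\ge1$.

\emph{Comparison.} If $x$ has covariance at most $\tau^2I$ and $g$ is standard Gaussian, then $\EE\|x\|^s\le\tau^s\EE\|g\|^s$ for every seminorm. This is Jensen's inequality, because $\tau g$ has the law of $x$ plus an independent centered vector.

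\emph{Decoupling.} For a bilinear map $B$ into a seminormed space,
\[
\EE\|B(x,x)-\EE B(x,x)\|^s\le2^s\,\EE\|B(x,x')\|^s .
\]
This follows from Jensen's inequality and the identity $B(x,x)-B(x',x')=B(u,v)+B(v,u)$, where $u,v=(x\pm x')/\sqrt2$ are again independent copies of $x$.

\emph{Matrix Khintchine inequality.} A centered, jointly Gaussian $D\times D$ matrix $Z$ satisfies
\[
\EE\|Z\|_\op^2\le C\log(2D)\max\{\|\EE ZZ^\top\|_\op,\|\EE Z^\top Z\|_\op\}
\]
(Tropp, 2015, Section 4.1). Hence, for independent standard Gaussian $q\times q$ matrices $G_v$ and fixed square matrices $B_v$ of size polynomial in $d$,
\begin{equation}\label{eq:nck}
\EE\Big\|\sum_vG_v\otimes B_v\Big\|_\op^2\le Cq\ell\sum_v\|B_v\|_\op^2 .
\end{equation}

\begin{lemma}\label{lem:chaos}
Let $G,G'$ be independent standard Gaussian $d^k\times m$ matrices with $m\le d^{N-k}$. Then
\[
\EE\sup_{Q\in\calQ}|\langle Q,GG'^\top\rangle|\le Cb_k\ell,\qquad
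\EE\sup_{Q\in\calQ}|\langle Q,GG^\top\rangle-\rho^km|\le Cb_k\ell .
\]
\end{lemma}

\begin{proof}
The second bound follows from the first by decoupling. For the first, view column $j$ of $G$ as $h$ matrices $G_{uj}\in\RR^{q\times q}$, and likewise for $G'$. Column $(u,u')$ of $(GG'^\top)^\flat$ is the vectorization $z_{uu'}$ of
\[
Z_{uu'}=\sum_{j=1}^mG_{uj}\otimes G'_{u'j}.
\]
Let $H=\sum_{u,u'}Z_{uu'}\otimes Z_{uu'}$. Positivity of the block matrix in \eqref{eq:sdp} and the Cauchy--Schwarz inequality give
\[
\langle Q,GG'^\top\rangle^2\le\tr V\cdot\sum_{u,u'}z_{uu'}^\top Wz_{uu'}\le\rho^k\langle W^\sharp,H\rangle .
\]
The entries of $z_{uu'}$ are centered and uncorrelated, with variance $m$. So $\langle W^\sharp,\EE H\rangle=h^2m\tr W$, and
\begin{equation}\label{eq:H}
\sup_{Q\in\calQ}\langle Q,GG'^\top\rangle^2\le\rho^k\big(h^2m+\|H-\EE H\|_\op\big).
\end{equation}

Let $J=\EE[G_{11}\otimes G_{11}]={\rm vec}(I_q){\rm vec}(I_q)^\top$, so that $\|J\|_\op=q$. Put
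\[
F_{jl}=\sum_{u=1}^h\big(G_{uj}\otimes G_{ul}-\mathbf 1_{j=l}J\big),
\]
and define $F'_{jl}$ from $G'$ in the same way. Exchanging the two middle Kronecker factors preserves the operator norm, and turns $H-\EE H$ into
\begin{equation}\label{eq:three}
h\sum_jF_{jj}\otimes J+h\sum_jJ\otimes F'_{jj}+\sum_{j,l}F_{jl}\otimes F'_{jl}.
\end{equation}
For fixed matrices $B_{jl}$, decoupling replaces $\sum_{j,l}F_{jl}\otimes B_{jl}$ by $\sum_{u,j}G_{uj}\otimes(\sum_l\widetilde G_{ul}\otimes B_{jl})$, where $\widetilde G$ is an independent copy of $G$. Two applications of \eqref{eq:nck} then give
\begin{equation}\label{eq:F}
\EE\Big\|\sum_{j,l}F_{jl}\otimes B_{jl}\Big\|_\op^2\le Cq^2\ell^2h\sum_{j,l}\|B_{jl}\|_\op^2 .
\end{equation}
So each of the first two terms of \eqref{eq:three} has expected norm at most $C\ell q^2h\sqrt{hm}$. Taking a single nonzero scalar $B_{jl}$ shows that $\EE\|F'_{jl}\|_\op^2\le Cq^2\ell^2h$. Applying \eqref{eq:F} conditionally on $G'$ therefore bounds the expected norm of the third term by $C\ell^2q^2hm$.

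Finally, $q^2h=d^k$ and $h\le q^2$. Also $h,m\le d^{N-k}$, since $k\le N-1$. The expectation of \eqref{eq:H} is thus at most $C\rho^kd^N\ell^2\le C'b_k^2\ell^2$.
\end{proof}

\begin{lemma}\label{lem:width}
A standard Gaussian tensor $G$ satisfies
\[
\EE\|G\|_\calQ^2\le C(a_k+b_k\ell),\qquad \EE\beta(G)^2\le C(r^N+b_k\ell).
\]
\end{lemma}

\begin{proof}
It suffices to treat one mode $i$. The first bound is Lemma~\ref{lem:chaos} with $m=d^{N-k}$.

For the second, let $U_1,\dots,U_{N-k}$ be $d\times\rho$ matrices of operator norm at most one, and put
\[
\varphi(U)=\sup_{Q\in\calQ}\big\|Q^{1/2}\calM_i^k(G)(U_1\otimes\dots\otimes U_{N-k})\big\|_\F .
\]
If $B\in\Theta(\rho)$, the rows of $\calM_i^k(B)$ lie in a tensor product of $\rho$-dimensional subspaces. Since $Q\preceq I$, the supremum defining $\beta(G)$ for mode $i$ is at most $\sup_U\varphi(U)$.

For fixed $U$, comparison and Lemma~\ref{lem:chaos} with $m=\rho^{N-k}$ give $\EE\varphi(U)^2\le\rho^N+Cb_k\ell$. Moreover, $\varphi(U)$ is a $1$-Lipschitz function of $G$. As $\varphi$ is a seminorm in each $U_l$, its supremum is at most twice its maximum over a product of $1/(2N)$-nets of the operator norm ball. This product can be chosen with at most $(1+4N)^{Nd\rho}$ points. Gaussian concentration and a union bound give
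\[
\EE\sup_U\varphi(U)^2\le C(\rho^N+b_k\ell+d\rho),
\]
and $d\rho\le2b_k$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

Here $E=\bX^\top\zeta/n$ and $\nabla f(B)-\nabla f(T)=\widehat\Sigma(B-T)$, where $\widehat\Sigma=\bX^\top\bX/n$. Let $g,g'$ be standard Gaussian vectors in $\RR^n$ and $G,G'$ standard Gaussian tensors, independent of each other and of $\bX$.

\emph{The two norms.} The vector $\bX^\top g$ has the law of $\sqrt nG$ under (O), and of $\|g\|G$ under (G). Since $\Omega\preceq2I$, comparison conditionally on $\bX$ and Lemma~\ref{lem:width} give
\begin{equation}\label{eq:norms}
\EE\beta(E)^2\le C(r^N+b_k\ell)/n,\qquad \EE\|E\|_\calQ^2\le C(a_k+b_k\ell)/n .
\end{equation}

\emph{The term $\alpha$.} Fix a mode $i$ and let $t_Q=\tr(Q^{(i)}\widehat\Sigma)$. Because $\bX Q^{(i)}\bX^\top\succeq0$, assumption \eqref{eq:noise} implies
\[
\big|\EE[\langle E,Q^{(i)}E\rangle\mid\bX]-t_Q/n\big|\le\varepsilon t_Q/n .
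\]
Under (O), $t_Q=\rho^kd^{N-k}$ for all $Q$. Under (G), $t_Q$ is an average over the rows of $\bX$, so Lemma~\ref{lem:chaos} gives $\EE\sup_Q|t_Q-\rho^kd^{N-k}|\le Cb_k\ell$. The constant $\rho^kd^{N-k}/n$ cancels in the difference between $Q$ and $Q'$. Thus the conditional mean contributes at most $C(\varepsilon a_k+b_k\ell)/n$ to $\EE\alpha(E)$.

For the fluctuation, let $\Psi(Z,Z')=\sup_{Q,Q'}\langle Z,(Q-Q')^{(i)}Z'\rangle$. By Lemma~\ref{lem:chaos}, both $\EE\Psi(G,G)$ and $\EE\Psi(G,G')$ are at most $Cb_k\ell$. Conditionally on $\bX$, apply decoupling and then comparison in each argument. This bounds the contribution of the fluctuation by
\[
4n^{-2}\,\EE\Psi(\bX^\top g,\bX^\top g').
\]
Under (O), this is $4n^{-1}\EE\Psi(G,G')$. Under (G), given $g$ and $g'$, the pair $(\bX^\top g,\bX^\top g')$ has the law of $(\|g\|G,\,uG+vG')$ with $u^2+v^2=\|g'\|^2$. In both cases the contribution is at most $Cb_k\ell/n$. Summing over the modes,
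\begin{equation}\label{eq:alpha}
\EE\alpha(E)\le C(\varepsilon a_k+b_k\ell)/n .
\end{equation}

\emph{The design.} Under (O), condition \eqref{eq:rip} holds with $\lambda=0$. Part (a) now follows from Theorem~\ref{thm:det}, \eqref{eq:norms} and \eqref{eq:alpha}.

Under (G), let
\[
\mathcal Z=\{(Q^{1/2})^{(i)}B:\ 1\le i\le N,\ Q\in\calQ,\ \|B\|_\F\le1\}.
\]
This symmetric subset of the unit ball contains the unit vectors of $\Theta(\rho)$, and its support function is $\|\cdot\|_\calQ$. By Lemma~\ref{lem:width} its Gaussian width is at most $Cw$, where $w^2=a_k+b_k\ell$.

We use the deviation inequality of Liaw et al.\ (2017). For a symmetric set $\mathcal U$ with Gaussian width $w_0$ and radius $R$, it states that with probability at least $1-2e^{-t^2}$,
\[
\sup_{u\in\mathcal U}\big|\|\bX u\|-\sqrt n\|u\|\big|\le C(w_0+tR).
\]
Let $\mathcal E$ be this event for $\mathcal U=\mathcal Z+\mathcal Z$ and $t=w$. On $\mathcal E$, polarization gives $|\langle z,(\widehat\Sigma-I)z'\rangle|\le Cw/\sqrt n$ for all $z,z'\in\mathcal Z$, provided $n\ge w^2$. So \eqref{eq:rip} holds with $\lambda=Cw/\sqrt n$, which is at most $\lambda_0$ under our assumption on $n$. By \eqref{eq:norms},
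\[
\lambda^2\,\EE\|E\|_\calQ^2\le Cw^4/n^2\le C'(a_k^2/n^2+b_k\ell/n).
\]
This proves (b). \qed

\subsection{Proofs of the lower bounds}

\begin{lemma}\label{lem:hermite}
Suppose that under $\PP_1$, given $\bX$ and a random symmetric matrix $B$, we have $y\sim\mathcal N(0,I+B)$. Let $B'$ be a copy of $B$ that is independent of it given $\bX$. Then
\[
\Adv_D^2\le\sum_{1\le m\le D/2}\EE\langle B,B'\rangle^m .
\]
\end{lemma}

\begin{proof}
Condition on $\bX$. Let $H_\nu$ be the orthonormal Hermite polynomials, indexed by multi-indices $\nu$. Their generating function gives
\[
\sum_\nu\frac{t^\nu}{\sqrt{\nu!}}\,\EE_1H_\nu(y)=\EE_1e^{\langle t,y\rangle-\|t\|^2/2}=\sum_{m\ge0}\frac{\langle\EE B^{\otimes m},t^{\otimes2m}\rangle}{2^mm!}.
\]
In particular, the terms of odd degree vanish. If $R$ is a symmetric tensor and $\langle R,t^{\otimes2m}\rangle=\sum_\nu c_\nu t^\nu$, then $\sum_\nu\nu!\,c_\nu^2=(2m)!\,\|R\|_\F^2$. Symmetrization does not increase the Frobenius norm, so
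\[
\sum_{|\nu|=2m}(\EE_1H_\nu)^2\le\frac{(2m)!}{4^m(m!)^2}\,\|\EE B^{\otimes m}\|_\F^2\le\EE\langle B,B'\rangle^m .
\]
Now expand $\phi=\sum_\nu\phi_\nu(\bX)H_\nu(y)$. The term $\nu=0$ has the same mean under both laws, and $\sum_{\nu\ne0}\EE\phi_\nu^2\le\Var_0\phi$. The Cauchy--Schwarz inequality in $(\nu,\bX)$ finishes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:ld}}

\emph{The covariance is admissible.} For $R\subseteq\{1,\dots,N\}$, let $\Pi_R$ act as $\Pi_i$ on the modes in $R$ and as the identity elsewhere. It is a projection of rank $a_{|R|}$. We have $\widetilde\Pi_S=\sum_{R\subseteq S}(-\delta)^{|S|-|R|}\Pi_R$ and $r^{-N}\delta^{N-|R|}=1/a_{|R|}$. Hence
\begin{equation}\label{eq:expand}
L=\mu\sum_{|R|\le j}\frac{u_R}{a_{|R|}}\Pi_R,\qquad
\Gamma=\mu\sum_R\frac{v_R}{a_{|R|}}\Pi_R,\qquad |u_R|,|v_R|\le2^N .
\end{equation}
The sequence $a_k$ is nonincreasing. So under (O), $\|\bX L\bX^\top/n\|_\op=\|L\|_\op\le C\mu/a_j$. Under (G), the bound $\|\bX\Pi_R\|_\op\le2\sqrt n+\sqrt{a_{|R|}}$ fails with probability at most $e^{-n/2}$ for each $R$. When all these bounds hold,
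\[
\|\bX L\bX^\top/n\|_\op\le C\mu(1/a_j+1/n)\le2C\mu/a_j .
\]
For small $c_1$ this proves the claim about $\mathcal B$.

Given $\bX$ and the projections, $y\sim\mathcal N(0,I+B)$ with $B=\mathbf 1_{\mathcal B^c}\,\bX\Gamma\bX^\top/n$. Let primes denote an independent copy of the projections, and let $\|\cdot\|_m$ denote the $L^m$ norm. By Lemma~\ref{lem:hermite} and summation of a geometric series, it suffices to prove that
\begin{equation}\label{eq:xi}
\|\xi\|_m\le Cm^{N+2}\vartheta,\qquad\text{where }\ \xi=\tr(\Gamma\widehat\Sigma\Gamma'\widehat\Sigma).
\end{equation}

\emph{Orthogonal design.} Write $\Pi_i'=O\Pi_0O^\top$, with $\Pi_0$ fixed and $O$ uniform on $SO(d)$. Then $\tr(\Pi_i\Pi_i')$ has mean $r^2/d$ and is the square of $\|\Pi_iO\Pi_0\|_\F$. The latter is a $1$-Lipschitz function of $O$ in Frobenius norm. Such a function deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2}$ (Meckes, 2019, Theorem 5.17). Its mean is at most $r/\sqrt d$, so
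\begin{equation}\label{eq:overlap}
\|\tr(\Pi_i\Pi_i')-r^2/d\|_m\le C\big(\sqrt m\,r/d+m/d\big)\le C'm\delta .
\end{equation}
The matrices $\Pi_i-\delta I$ are traceless. Therefore $\langle\widetilde\Pi_S,\widetilde\Pi'_{S'}\rangle=0$ for $S\ne S'$, and
\[
\langle\Gamma,\Gamma'\rangle=\frac{\mu^2}{r^{2N}}\sum_{|S|>j}(\delta^2d)^{N-|S|}\prod_{i\in S}\big\{\tr(\Pi_i\Pi_i')-r^2/d\big\}.
\]
The factors in each product are independent, and $r^{-2N}(\delta^2d)^{N-s}\delta^s=1/b_s^2$. Thus \eqref{eq:overlap} gives
\begin{equation}\label{eq:GG}
\|\langle\Gamma,\Gamma'\rangle\|_m\le Cm^N\mu^2/b_{j+1}^2 .
\end{equation}
This proves \eqref{eq:xi} under (O), where $\widehat\Sigma=I$.

\emph{Gaussian design.} Let $\Lambda=\bX^\top\bX$. For symmetric matrices $A_1,A_2,A_3$, Wick's formula gives
\begin{align*}
\EE\tr(\Lambda A_1\Lambda A_2)&=(n^2+n)\tr(A_1A_2)+n\tr A_1\tr A_2,\\
\EE\tr(\Lambda A_1\Lambda A_2\Lambda A_3)&=(n^3+3n^2+4n)\tr(A_1A_2A_3)+n\tr A_1\tr A_2\tr A_3\\
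&\qquad+(n^2+n)\sum_{\rm cyclic}\tr A_1\tr(A_2A_3).
\end{align*}
Condition on the projections, and note that $\tr\Gamma=\tr\Gamma'=0$. The first identity gives $\EE_{\bX}\xi=(1+1/n)\langle\Gamma,\Gamma'\rangle$, which is controlled by \eqref{eq:GG}.

The gradient of $\xi$ in $\bX$ is $2n^{-2}\bX(\Gamma\Lambda\Gamma'+\Gamma'\Lambda\Gamma)$, and $\|\bX\Gamma\Lambda\Gamma'\|_\F^2=\tr(\Lambda\Gamma\Lambda\Gamma\Lambda\Gamma'^2)$. The Gaussian Poincar\'e inequality and the second identity give
\[
\Var_{\bX}\xi\le C\big\{n^{-1}\tr(\Gamma^2\Gamma'^2)+n^{-2}\tr\Gamma^2\,\tr\Gamma'^2\big\}.
\]
The projections in \eqref{eq:expand} commute, so $\Gamma^2\preceq C\mu^2\sum_Ra_{|R|}^{-2}\Pi_R$. By \eqref{eq:overlap} and independence across modes, $\|\tr(\Pi_R\Pi'_{R'})\|_m\le Cm^Na_{|R|}a_{|R'|}/p$. Since $a_{|R|}\ge r^N$,
\[
\tr\Gamma^2\le\frac{C\mu^2}{r^N},\qquad
\|\tr(\Gamma^2\Gamma'^2)\|_m\le\frac{Cm^N\mu^4}{r^{2N}p}.
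\]
By hypercontractivity, a polynomial of degree four in Gaussian variables has $L^m$ norm at most $m^2$ times its $L^2$ norm (Janson, 1997, Theorem 5.10). Applying this conditionally on the projections,
\[
\|\xi-\EE_{\bX}\xi\|_m\le m^2\,\|\Var_{\bX}\xi\|_m^{1/2}\le Cm^{2+N/2}\,\frac{\mu^2}{r^N}\Big(\frac1n+\frac1p\Big).
\]
As $r^Np=b_N^2\ge b_{j+1}^2$, this proves \eqref{eq:xi}. \qed

\subsubsection{Proof of Corollary~\ref{cor:lower}}

We may assume $\mu_j>0$. Take $\mu=c_1\mu_j/\ell^{N+3}$, so that $\vartheta\le2\ell^{-2N-6}$. Theorem~\ref{thm:ld} gives $\PP(\mathcal B)\to0$, and $\Adv_D\to0$ for $D=\lceil\ell^2\rceil$.

Suppose that, for infinitely many $d$, an estimator has $\PP(n\|\widehat T-T\|_\F^2\ge\mu/16)<1/32$ for all admissible $T$ and $\Omega$. Let $\psi=\mathbf 1\{n\|\widehat T\|_\F^2\ge\mu/16\}$. Then $\PP_0(\psi=1)\le1/32$.

For the Gaussian tensor in $\PP_1$, the ratio $n\|T\|_\F^2/\mu$ has mean one and second moment at most three. By the Paley--Zygmund inequality it is at least $1/4$ with probability at least $3/16$. The triangle inequality now gives $\PP_1(\psi=1)\ge3/16-1/32-o(1)$. So $\psi$ has advantage at least $1/8-o(1)$ along a subsequence, contradicting Conjecture~\ref{conj}. \qed

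\subsubsection{Proof of Proposition~\ref{prop:pgd}}

Rescale so that $Z=\bX^\top y/\sqrt n=T_0+E_0$, with $T_0=\sqrt nT$. Let $\Pi$ project onto the first $r$ coordinates. Take $T_0=(\sqrt\varepsilon d/2)\sum_{i\le r}e_i^{\otimes3}$ and $\Omega=I-\varepsilon\bX(\Pi\otimes I\otimes I)\bX^\top/n$. Then $\calM_1^1(E_0)$ has the law of $(I-\varepsilon\Pi)^{1/2}G$ for a standard Gaussian $d\times d^2$ matrix $G$.

By the usual bounds on singular values of Gaussian matrices, both $\|GG^\top-d^2I\|_\op$ and $\|\calM_1^1(T_0)G^\top\|_\op$ are at most $Cd^{3/2}$ with probability at least $1-Ce^{-d}$. On this event,
\[
\calM_1^1(Z)\calM_1^1(Z)^\top=d^2I-\tfrac34\varepsilon d^2\Pi+R,\qquad\|R\|_\op\le\varepsilon d^2/16 .
\]
Let $P$ project onto the leading $r'$ eigenvectors. Since $r'\le d-r$, their eigenvalues are at least $d^2-\|R\|_\op$. Every unit vector $v$ in the range of $P$ therefore satisfies $\frac34\varepsilon d^2\|\Pi v\|^2\le2\|R\|_\op$, so $\|P\Pi\|_\op^2\le1/6$. The mode-one fibers of $\widehat P_{r'}(Z)$ lie in the range of $P$. Its squared distance from $T_0$ is thus at least $\frac56\|T_0\|_\F^2\ge\varepsilon rd^2/5$. \qed

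\subsection{Proofs of results in Section~\ref{sec:specific}}

The set $\Theta(r)$ contains a linear subspace of dimension $r^N$. By the classical minimax bound for a Gaussian linear model with white errors, every estimator has squared error at least $cr^N/n$ with probability at least $1/4$ at some point of this subspace. This holds under (O), and under (G) for $n\ge Cr^N$. It supplies the term $r^N$ in each lower bound below.

\subsubsection{Proof of Theorem~\ref{thm:direct}}

Part (a) is Theorem~\ref{thm:upper}(a). For (b), let $m_*=\min_{2\le k\le N-1}\max\{\varepsilon a_k,b_k\}$, so that $M(\varepsilon)\le r^N+2m_*$. By Corollary~\ref{cor:lower}, it suffices to find $j$ with $\min\{\varepsilon a_j,b_{j+1}\}\ge m_*$.

The assumption on $\varepsilon$ gives $\varepsilon a_1\ge\max\{\varepsilon a_2,b_2\}\ge m_*$. Let $j\le N-1$ be the largest index with $\varepsilon a_j\ge m_*$. If $j<N-1$, then $\varepsilon a_{j+1}<m_*$, and so $b_{j+1}\ge m_*$ by the definition of $m_*$. If $j=N-1$, then $b_N=(rd)^{N/2}\ge r^{N-1}d=a_{N-1}\ge m_*$. \qed

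\subsubsection{Proof of Theorem~\ref{thm:reg}}

Here $a_1=rd^2$, $a_2=r^2d$, $b_2=rd^{3/2}$ and $b_3=(rd)^{3/2}$. The condition $n\ge Crd^2$ implies the sample size condition of Theorem~\ref{thm:upper}(b), and also $a_2^2/n\le r^3$. This proves (a).

The same condition gives $n\ge a_1\ge a_2$ and $\sqrt{nr^3}\ge r^2d$. So $\mu_2=\varepsilon r^2d$ in Corollary~\ref{cor:lower}. If $r\ge\sqrt d$ and $\varepsilon\ge d^{-1/2}$, then also $\mu_1=rd^{3/2}$. This proves (b). \qed

\subsubsection{Proof of Theorem~\ref{thm:subg}}

Talagrand's comparison inequality gives $\EE\|\zeta\|^2\le C\,\EE\|g\|^2$ for every seminorm, when $\zeta$ is sub-Gaussian as assumed and $g$ is standard Gaussian (Vershynin, 2018, Section 8.6). By Lemma~\ref{lem:width}, $\EE\|E\|_\calQ^2\le C(a_k+b_k\ell)/n$. Since $\alpha(E)+\beta(E)^2\le2\|E\|_\calQ^2$, Theorem~\ref{thm:det} with $\lambda=0$ gives the upper bound.

For the lower bound, take $T$ and $\Omega$ from Theorem~\ref{thm:direct}(b) with $\varepsilon=1$. The mixture $\frac12\mathcal N(0,\Omega)+\frac12\mathcal N(0,2I-\Omega)$ has covariance $I$ and satisfies the sub-Gaussian condition. It gives every event at least half of its probability under $\mathcal N(0,\Omega)$. \qed

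\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Bandeira, A.~S., Kunisky, D. and Wein, A.~S. (2020). Computational hardness of certifying bounds on constrained PCA problems. \emph{ITCS}.

Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}.

Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

Buhai, R.-D., Hsieh, J.-T., Jain, A. and Kothari, P.~K. (2025). The quasi-polynomial low-degree conjecture is false. \emph{FOCS}.

Chen, H., Raskutti, G. and Yuan, M. (2016). Non-convex projected gradient descent for generalized low-rank tensor regression. arXiv:1611.10349.

Chen, K. and Wu, L.-A. (2003). A matrix realignment method for recognizing entanglement. \emph{Quantum Inf. Comput.} 3.

Davis, D., D\'iaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

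d'Orsi, T., Kothari, P.~K., Novikov, G. and Steurer, D. (2020). Sparse PCA: algorithms, adversarial perturbations and certificates. \emph{FOCS}.

Han, R., Willett, R. and Zhang, A.~R. (2022). An optimal statistical and computational framework for generalized tensor estimation. \emph{Ann. Statist.} 50.

Hegde, C., Indyk, P. and Schmidt, L. (2015). Approximation algorithms for model-based compressive sensing. \emph{IEEE Trans. Inform. Theory} 61.

Holmgren, J. and Wein, A.~S. (2021). Counterexamples to the low-degree conjecture. \emph{ITCS}.

Hopkins, S.~B. (2018). \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University.

Hopkins, S.~B., Shi, J. and Steurer, D. (2015). Tensor principal component analysis via sum-of-squares proofs. \emph{COLT}.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

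Kunisky, D., Wein, A.~S. and Bandeira, A.~S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}. Springer.

Meckes, E.~S. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.

Mu, C., Huang, B., Wright, J. and Goldfarb, D. (2014). Square deal: lower bounds and improved relaxations for tensor recovery. \emph{ICML}.

Luo, Y. and Zhang, A.~R. (2024). Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay. \emph{Ann. Statist.} 52.

Raskutti, G., Yuan, M. and Chen, H. (2019). Convex regularization for high-dimensional multiresponse tensor regression. \emph{Ann. Statist.} 47.

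Richard, E. and Montanari, A. (2014). A statistical model for tensor PCA. \emph{NeurIPS}.

Tropp, J.~A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8.

Vannieuwenhoven, N., Vandebril, R. and Meerbergen, K. (2012). A new truncation strategy for the higher-order singular value decomposition. \emph{SIAM J. Sci. Comput.} 34.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Vu, V.~Q., Cho, J., Lei, J. and Rohe, K. (2013). Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. \emph{NeurIPS}.

Zhang, A.~R., Cai, T.~T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. \emph{Ann. Statist.} 50.

Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. \emph{IEEE Trans. Inform. Theory} 64.

\endgroup
\end{document}
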